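\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\renewcommand{\labelenumi}{(\roman{enumi})}
\def\A{\mathcal A}\def\E{\mathbb E}\def\R{\mathbb R}\def\P{\mathbb P}
\def\sJ{\mathsf J}\def\sC{\mathsf C}\def\eps{\varepsilon}
\DeclareMathOperator{\CVaR}{CVaR}

\title{Optimal Oracle Complexity of Dynamic Portfolio Optimization\\ under CVaR Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many unconstrained control problems must be solved, and how accurately, to solve a convex continuous-time portfolio problem with a Conditional Value-at-Risk (CVaR) constraint. Hu, Pesenti and Shi proved that a nested search converges when the objective is strictly convex and every subproblem is solved exactly. Under their Slater condition, we compute an exactly feasible $\eps$-optimal strategy and an $\eps$-optimal multiplier from $O(\log(1/\eps))$ subproblems, each solved to accuracy $\eps/200$. Strict convexity is not needed. Both the number of subproblems and their accuracy are optimal up to constant factors, even among randomized methods. We also obtain strong convergence of the controls for CARA, CRRA and logarithmic criteria, and we extend the guarantees to square-root price impact and to several simultaneous risk limits.
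\end{abstract}

\noindent\textbf{Keywords:} Conditional Value-at-Risk; Constrained stochastic control; Oracle complexity; Inexact oracles; Price impact

\smallskip
\noindent\textbf{JEL Classification:} G11; C61; C63

\section{Introduction}

An investor in Merton's framework \cite{merton} can find an optimal strategy by dynamic programming. A limit on the CVaR of the terminal loss removes this possibility, because CVaR is not an expectation. The representation of Rockafellar and Uryasev \cite{RU} restores it at the price of a scalar threshold, and dualizing the limit adds a scalar multiplier. Each choice of these two numbers defines an ordinary stochastic control problem. Such problems are expensive and can only be solved approximately, so their number and the accuracy they require determine the cost of the whole computation.

Miller and Yang \cite{MY} developed the threshold reduction in continuous time for CVaR objectives. Hu, Pesenti and Shi \cite{HPS} treat a hard CVaR constraint in an incomplete market by nesting a golden-section search over the threshold inside a bisection over the multiplier. Their main theorem \cite[Theorem 4.4]{HPS} assumes a Slater point, a strictly convex objective and exact subproblem solutions. It shows that the objective gap and the constraint residual tend to zero, that the multipliers approach the dual optimal set, and that the controls converge weakly. It gives no rate, and the output need not satisfy the risk limit. Its hypothesis also requires more than $1.44N_\lambda$ inner steps in each of $N_\lambda$ outer steps. Narrowing the multiplier bracket to width $\eps$ therefore takes order $\log^2(1/\eps)$ exact solves.

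In this paper we search for the threshold and the multiplier together, by shrinking a polygon in the plane.

\paragraph{Contributions.}
First, we prove a finite-time guarantee (Theorem~\ref{thm:main}). With an explicit constant $M$, at most
\[
30\log(4M/\eps)+14
\]
control problems, each solved to accuracy $\eps/200$, yield a strategy that satisfies the CVaR limit exactly and a multiplier with duality gap at most $\eps$. The strategy is a convex combination of two known strategies. The objective need only be convex. Without a Slater point, $O(\log(1/\eps))$ solves still bring the objective gap and the violation below $\eps$.

Second, we show that both orders are optimal (Theorem~\ref{thm:lower}). In a one-stock Black--Scholes market with an endowment and a strongly convex objective, every randomized method needs $\Omega(\log(1/\eps))$ solves. Such examples exist for every positive solver tolerance. Moreover, no method can tolerate solver errors larger than $\eps$.

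Third, we strengthen the mode of convergence and widen the model. Either explicit strict convexity condition of \cite{HPS} implies strong convergence of the controls, for their algorithm as well as ours (Theorem~\ref{thm:controls}). Our guarantee covers square-root price impact, which \cite{HPS} study only numerically. The bound $O(\log(1/\eps))$ also holds for any fixed number of CVaR limits.

\medskip
Our method builds on the center-of-gravity method \cite{levin,newman} and on the master problem of Dantzig and Wolfe \cite{DW}. Cutting-plane methods solve low-dimensional saddle-point problems in $O(\log(1/\eps))$ steps when subgradients are available \cite{NOR,JLSW}. Gladin, Gasnikov and Dvurechensky \cite{GGD} recover primal solutions from inexact Lagrangian minimizers, but in our problem each such minimizer costs a full threshold search. Fomin and Gasnikov \cite{FG} remove the second logarithm from a nested scheme whose inner problem is smooth and strongly convex and is accessed through gradients.

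The obstacle here is that an approximate control solver supplies no subgradient in the threshold. The gradient formula of \cite{MY} uses smoothing and an exact optimal control. With solver error $\delta$, a difference quotient of step $h$ is only an $O(h+\delta/h)$-subgradient, which leads to the requirement $\delta=O(\eps^2)$. We reach $\delta=\Theta(\eps)$ by sampling three thresholds at the scale of the current polygon and cutting with a wedge. Three-point tests for noisy convex minimization appear in \cite{AFHKR}; a saddle-point problem needs a different geometric argument.

Sections~\ref{sec:model} and~\ref{sec:convex} recall the model and its convex structure. Section~\ref{sec:alg} contains the algorithm and its analysis, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:ext} the extensions.

\section{Market Model and Portfolio Problem}\label{sec:model}

We use the model of \cite{HPS}. A filtered probability space satisfying the usual conditions carries independent Brownian motions $B$ and $B^\perp$ of dimensions $d$ and $1$. The prices of $m\le d$ risky assets solve
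\[
dS_t=rS_t\,dt+\operatorname{diag}(S_t)\bigl(\mu(t,S_t)\,dt+\sigma(t,S_t)\,dB_t\bigr),\qquad r\ge0 .
\]
A predictable dollar exposure $\varphi$ generates the wealth
\[
dW^\varphi_t=\bigl(rW_t^\varphi+\varphi_t^\top\mu(t,S_t)\bigr)dt+db_t+\bigl(\varphi_t^\top\sigma(t,S_t)+\beta_t\bigr)dB_t+\beta_t^\perp dB_t^\perp,\qquad W_0^\varphi=w_0,
\]
where $(b,\beta,\beta^\perp)$ describes the endowment. The admissible set $\A\subset L^2_{\mathbb F}$ consists of the strategies with values in a nonempty compact convex set $A\subset\R^m$. The cost and the terminal loss are
\[
J(\varphi)=\E\Bigl[\int_0^Tf(t,W_t^\varphi,\varphi_t)\,dt+g(W_T^\varphi)\Bigr],\qquad X^\varphi=\ell(W_T^\varphi).
\]
For $\alpha\in(0,1)$ and $c\in\R$, the problem is
\begin{equation}\label{eq:P}
p^\star=\inf\{J(\varphi):\varphi\in\A,\ \CVaR_\alpha(X^\varphi)\le c\}.
\end{equation}

\begin{assumption}[Market and costs]\label{ass:model}
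\leavevmode
\begin{enumerate}
\item The coefficients $\mu,\sigma$ are bounded and continuous, with $\sigma\sigma^\top$ positive definite. The processes $b,\beta,\beta^\perp$ are predictable, $b$ has finite variation, $b_0=0$, and for some $p>1$,
$\E[|b|_T^{2p}+(\int_0^T(|\beta_t|^2+|\beta^\perp_t|^2)dt)^p]<\infty$.
\item The costs $f(t,\cdot,\cdot)$ and $g$ are proper, convex and lower semicontinuous, with values in $(-\infty,\infty]$. The function $f$ is Borel and is bounded below by an integrable function of $t$.
\item The loss function $\ell$ is convex, and $|\ell(w)|\le L_\ell(1+|w|^p)$.
\end{enumerate}
\end{assumption}

Throughout, $\|\cdot\|$ is the norm of $L^2_{\mathbb F}$, $\log$ is the natural logarithm, and $|\cdot|$ applied to a set denotes Lebesgue measure.

\section{Convex Reformulation}\label{sec:convex}

\subsection{Primal Problem}

Define
\[
C(\varphi,\eta)=\eta+\frac{\E[(X^\varphi-\eta)^+]}{1-\alpha}-c .
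\]
Our complexity bounds use only the following structure.

\begin{assumption}[Convex structure]\label{ass:S}
The set $\A$ is convex. The functional $J$ is convex and bounded below by a constant $J_{\rm low}$. The map $\varphi\mapsto X^\varphi$ is convex in the almost sure order, and $\sup_{\A}\E|X^\varphi|^2\le M_X^2$ for some $M_X>0$.
\end{assumption}

The next facts are established in \cite[Remark 2.5 and the proofs of Propositions 3.1--3.3 and 3.5]{HPS}.

\begin{proposition}[Hu, Pesenti and Shi]\label{prop:HPS}
Assumption~\ref{ass:model} implies Assumption~\ref{ass:S} and the following.
\begin{enumerate}
\item The set $\A$ is weakly compact. The maps $\varphi\mapsto W^\varphi$ and $\varphi\mapsto W^\varphi_T$ are affine and $L^2$-continuous, and $\sup_\A\E|W_T^\varphi|^{2p}<\infty$.
\item The running part of $J$, the terminal part of $J$, and $C$ are each weakly lower semicontinuous.
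\item If $\sigma\sigma^\top\succeq\underline\nu I$ for some $\underline\nu>0$, then $\|\varphi-\psi\|^2\le{\rm const}\cdot\E|W_T^\varphi-W_T^\psi|^2$ on $\A$.
\end{enumerate}
\end{proposition}

Under Assumption~\ref{ass:S}, $C$ is jointly convex, because the positive part is convex and nondecreasing. It is Lipschitz in $\eta$ with constant $\kappa_\alpha=\max\{1,\alpha/(1-\alpha)\}$. By Chebyshev's inequality, every $\alpha$-quantile of every $X^\varphi$ lies in
\[
E=\bigl[-M_X/\sqrt\alpha,\ M_X/\sqrt{1-\alpha}\bigr].
\]
The Rockafellar--Uryasev formula and the bound $\CVaR_\alpha(X)\ge\E X$ then give
\begin{equation}\label{eq:RU}
\min_{\eta\in E}C(\varphi,\eta)=\min_{\eta\in\R}C(\varphi,\eta)=\CVaR_\alpha(X^\varphi)-c\ge-(M_X+|c|).
\end{equation}

\begin{assumption}[Feasibility]\label{ass:ref}
We are given $(\varphi_0,\eta_0)\in\A\times E$ and real numbers $\sJ_0,\sC_0$ with $J(\varphi_0)\le\sJ_0$ and $C(\varphi_0,\eta_0)\le\sC_0\le0$.
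\end{assumption}

The Slater case is $\sC_0<0$. We write $D=\sJ_0-J_{\rm low}$, and lower $J_{\rm low}$ if necessary so that $D>0$.

\subsection{Dual Problem}

For $\lambda\ge0$ and $\eta\in\R$, set
\[
\mathcal L(\varphi,\eta,\lambda)=J(\varphi)+\lambda C(\varphi,\eta),\qquad
V_\lambda(\eta)=\inf_{\varphi\in\A}\mathcal L(\varphi,\eta,\lambda),\qquad
q(\lambda)=\min_{\eta\in E}V_\lambda(\eta).
\]
Under Assumptions~\ref{ass:S} and~\ref{ass:ref}, $V$ is finite. It is convex in $\eta$, being a partial infimum of a jointly convex function, and it is $\lambda\kappa_\alpha$-Lipschitz in $\eta$. As infima of affine functions, $V$ and $q$ are concave and upper semicontinuous in $\lambda$. Evaluating $\mathcal L$ at feasible pairs gives $q\le p^\star$.

\section{Algorithm and Analysis}\label{sec:alg}

Assumptions~\ref{ass:S} and~\ref{ass:ref} hold throughout this section.

\subsection{Planar Wedge Search}

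The inputs are a multiplier bound $\Lambda>0$ and a number of steps $N\ge1$. Put
\[
\theta=(3/4)^{N/2},\qquad M_0=D+\Lambda(M_X+|c|),\qquad M=M_0+\Lambda\kappa_\alpha|E| .
\]

\paragraph{Control oracle.}
Up to a constant, $V_\lambda(\eta)$ is the value of the unconstrained control problem with terminal cost $g+\frac{\lambda}{1-\alpha}(\ell-\eta)^+$. A \emph{$\delta$-oracle} answers a query $(\lambda,\eta)$ with a strategy $\varphi\in\A$ and two numbers $\sJ,\sC$ such that
\begin{equation}\label{eq:oracle}
J(\varphi)\le\sJ,\qquad C(\varphi,\eta)\le\sC,\qquad \sJ+\lambda\sC\le V_\lambda(\eta)+\delta .
\end{equation}
The \emph{reported value} $\sJ+\lambda\sC$ thus lies in $[V_\lambda(\eta),V_\lambda(\eta)+\delta]$. Errors may be adversarial, and $\delta=0$ is the oracle of \cite{HPS}. For example, suppose a solver is $\delta/5$-optimal and estimates $J$ and $C$ within $\delta/5$ and $\delta/(5\Lambda)$. Adding these margins to its estimates gives \eqref{eq:oracle} for $\lambda\le\Lambda$.

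\paragraph{Step 1: wedge cuts.}
Start from the open rectangle $P_1=(0,\Lambda)\times\operatorname{int}E$. For $k=1,\dots,N$, as long as $P_k\ne\emptyset$, let $(\lambda_k,\eta_k)$ be the centroid of $P_k$, and let $24h_k$ be the length of the projection of $P_k$ on the $\eta$-axis. Query $(\lambda_k,\eta_k+ih_k)$ for $i=-1,0,1$. Denote the reported values by $v_{-1},v_0,v_1$, and the answer for $i=0$ by $(\varphi_k,\sJ_k,\sC_k)$. Define
\[
x_k(\eta)=\frac{\eta-\eta_k}{h_k},\qquad s_k=\frac{v_1-v_{-1}}2,\qquad \chi_k=\Bigl(\frac{v_1+v_{-1}}2-v_0\Bigr)^+,
\]
and the two affine functions
\[
l_k^\pm(\eta)=v_0+(s_k\pm\chi_k)\,x_k(\eta)-2\chi_k .
\]
The next polygon is
\[
P_{k+1}=\bigl\{(\lambda,\eta)\in P_k:\ \max\{l_k^+(\eta),l_k^-(\eta)\}<\sJ_k+\lambda\sC_k\bigr\}.
\]
Let $N'\le N$ be the number of steps performed.

\begin{proposition}[Lower model]\label{prop:model}
For every $\eta\in\R$, we have $V_{\lambda_k}(\eta)\ge l_k^\pm(\eta)-(1+|x_k(\eta)|)\delta$.
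\end{proposition}

\begin{proof}
Let $\psi(x)=V_{\lambda_k}(\eta_k+h_kx)-v_0-s_kx$ and $\chi=(v_1+v_{-1})/2-v_0$. Then $\psi$ is convex, $\psi(0)\in[-\delta,0]$ and $\psi(\pm1)\in[\chi-\delta,\chi]$. We must show that $\psi(x)\ge\chi^+(|x|-2)-(1+|x|)\delta$. By symmetry we may take $x\ge0$. Convexity gives
\begin{align*}
\psi(x)&\ge(1+x)\psi(0)-x\psi(-1)\ge-x\chi-(1+x)\delta &&(x\ge0),\\
\psi(x)&\ge x\psi(1)-(x-1)\psi(0)\ge x\chi-x\delta &&(x\ge1).
\end{align*}
The first line suffices if $\chi\le0$ or $x\le1$, and the second suffices otherwise.
\end{proof}

When $\chi_k>0$, the centroid survives the cut. A fixed fraction of the area is removed nevertheless.

\begin{proposition}[Area reduction]\label{prop:area}
We have $|x_k(\eta)|\le16$ for $(\lambda,\eta)\in\overline{P_k}$, and $|P_{k+1}|\le\frac34|P_k|$.
\end{proposition}

\begin{proof}
Move the origin to the centroid and write $P=\overline{P_k}$. We use two classical facts about a planar convex body with centroid at the origin. It satisfies $-P\subset2P$ \cite{BF}. Every half-plane whose boundary passes through the origin contains at least $4/9$ of its area \cite{grunbaum}. The first fact gives $|x_k|\le\frac23\cdot24=16$ on $P$.

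Let $y^+,y^-\in P$ have the largest and smallest $\eta$-coordinates, and put $e=(y^+-y^-)/12$. The $\eta$-coordinate of $e$ is $2h_k$, and $\pm e\in\frac1{12}(P+2P)=\frac14P$. The cut retains the open convex set on which
\[
\Gamma=s_kx_k-\sC_k(\lambda-\lambda_k)+\chi_k(|x_k|-2)
\]
is negative. The last term vanishes at $\pm e$ and the other terms are odd, so $\Gamma(e)+\Gamma(-e)=0$. Replacing $e$ by $-e$ if necessary, assume $\Gamma(e)\ge0$. Then some half-plane with $e$ on its boundary is disjoint from $\{\Gamma<0\}$. The body $e+\frac34P$ is contained in $P$ and has centroid $e$. Hence the removed area is at least $\frac49\cdot\frac9{16}|P|=\frac14|P|$.
\end{proof}

\paragraph{Step 2: recovery of the strategy.}
Over probability vectors $(u_0,\dots,u_{N'})$, solve
\begin{equation}\label{eq:master}
\widehat p=\min_u\Bigl\{\sum_ku_k\sJ_k+\Lambda\Bigl(\sum_ku_k\sC_k\Bigr)^+\Bigr\}.
\end{equation}
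The minimum is attained on the boundary of the planar convex hull of the points $(\sJ_k,\sC_k)$, so we may choose $u$ with at most two nonzero entries. Set $(\widehat\varphi,\widehat\eta)=\sum_ku_k(\varphi_k,\eta_k)$. This is an average of positions and involves no randomization. By the minimax theorem,
\begin{equation}\label{eq:qhat}
\widehat p=\max_{0\le\lambda\le\Lambda}\widehat q(\lambda),\qquad \widehat q(\lambda):=\min_{0\le k\le N'}(\sJ_k+\lambda\sC_k).
\end{equation}

\begin{proposition}[Feasibility of the output]\label{prop:mix}
We have $J(\widehat\varphi)+\Lambda C(\widehat\varphi,\widehat\eta)^+\le\widehat p\le\sJ_0$. If $\sC_0<0$ and $\Lambda\ge D/|\sC_0|$, then $C(\widehat\varphi,\widehat\eta)\le0$.
\end{proposition}

\begin{proof}
Write $\sJ_u$ and $\sC_u$ for the two sums in \eqref{eq:master}. Convexity gives $J(\widehat\varphi)\le\sJ_u$ and $C(\widehat\varphi,\widehat\eta)\le\sC_u$. The choice $u_0=1$ gives $\widehat p\le\sJ_0$. For the last claim, suppose $\sC_u>0$. Moving $u$ toward the vertex $u_0=1$ changes the objective at the rate
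\[
\sJ_0-\sJ_u+\Lambda(\sC_0-\sC_u)\le D-\Lambda|\sC_0|-\Lambda\sC_u<0,
\]
which contradicts optimality.
\end{proof}

\paragraph{Step 3: recovery of the multiplier.}
This step can be skipped if only the strategy is wanted. Put $z=\widehat p-\theta M_0$ and $I=\operatorname{int}E$. Scan the functions $l_1^+,l_1^-,\dots,l_{N'}^+,l_{N'}^-$ in this order, and treat $l=l_k^\pm$ as follows.
\begin{itemize}
\item If $l\ge z-32\delta$ on all of $I$, record $\lambda_k$ as the \emph{middle} multiplier and end the scan.
\item Otherwise replace $I$ by the nonempty interval $I\cap\{l<z\}$. If this moves the left (right) endpoint, record $\lambda_k$ as the \emph{left} (\emph{right}) multiplier, overwriting the previous one.
\end{itemize}
Let $\mathcal W$ be the set of at most three recorded multipliers. Query all points of $\mathcal W\times\mathcal G$, where
\[
\mathcal G=\{\widehat\eta\}\cup\bigl(E\cap\{\widehat\eta\pm2^{-i}|E|:\ 1\le i\le\lceil\log_2(1/\theta)\rceil\}\bigr),
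\]
and call the reported values $v(\lambda,\eta)$. Choose a probability vector $(\rho_\lambda)_{\lambda\in\mathcal W}$ that maximizes $\min_{\eta\in\mathcal G}\sum_\lambda\rho_\lambda v(\lambda,\eta)$. Return $\widehat\lambda=\sum_\lambda\rho_\lambda\lambda$.

\subsection{Convergence Analysis}

The polygons need not contain a saddle point. The analysis instead tracks the multipliers at which $\widehat q$ is nearly maximal.

\begin{proposition}[Three multipliers suffice]\label{prop:three}
The set $\mathcal W$ is nonempty, and
\[
\max_{\lambda\in\mathcal W}V_\lambda(\eta)\ge\widehat p-\theta M-49\delta\qquad\text{for all }\eta\in E .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:RU} and $\widehat p\le\sJ_0$, we have $\widehat q\ge J_{\rm low}-\Lambda(M_X+|c|)\ge\widehat p-M_0$ on $[0,\Lambda]$. Let $\lambda^\circ$ attain the maximum in \eqref{eq:qhat}. By concavity, $\widehat q\ge z$ on the interval $L=(1-\theta)\lambda^\circ+\theta(0,\Lambda)$, which has length $\theta\Lambda$.

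When the scan reaches $l_k^\pm$, every $(\lambda,\eta)\in L\times I$ satisfies $l_i^\pm(\eta)<z\le\sJ_i+\lambda\sC_i$ for $1\le i<k$. Hence $L\times I\subset P_k$, and Proposition~\ref{prop:area} gives $|x_k|\le16$ on $\overline I$.

Suppose that $l=l_k^\pm$ moves the left endpoint to $a$. Then $l$ is decreasing, $l(a)=z$, and $l<z-32\delta$ somewhere on $I$. Since $x_k$ varies by at most $32$ on $I$, the slope of $l$ with respect to $x_k$ is less than $-\delta$. Therefore $l-(1+|x_k|)\delta$ is decreasing on $\R$, and Proposition~\ref{prop:model} gives
\[
V_{\lambda_k}\ge z-17\delta\quad\text{on }(-\infty,a].
\]
The same argument applies to the right endpoint. It remains to treat the closure of the final interval $I$.

If the scan ended with a middle multiplier $\lambda_k$, then $V_{\lambda_k}\ge z-32\delta-17\delta$ on $\overline I$. Otherwise $\emptyset\ne L\times I\subset P_{N'+1}$. In that case $N'=N$, and Proposition~\ref{prop:area} gives $\theta\Lambda|I|\le\theta^2\Lambda|E|$. Thus $|I|\le\theta|E|<|E|$, so some endpoint has moved. For the multiplier $\lambda$ recorded at that endpoint, the Lipschitz bound gives $V_\lambda\ge z-17\delta-\theta\Lambda\kappa_\alpha|E|$ on $\overline I$. Each of these lower bounds is at least $\widehat p-\theta M-49\delta$.
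\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Let Assumptions~\ref{ass:S} and~\ref{ass:ref} hold. For every $\delta\ge0$ and every $\delta$-oracle, the wedge search makes at most $4.25N+9$ calls, and
\begin{equation}\label{eq:main}
J(\widehat\varphi)+\Lambda\,C(\widehat\varphi,\widehat\eta)^+\le q(\widehat\lambda)+100\,\delta+2M(3/4)^{N/2}.
\end{equation}
In particular, let $0<\eps\le D$, $\delta\le\eps/200$ and $N=\lceil7\log(4M/\eps)\rceil$. Then there are at most $30\log(4M/\eps)+14$ calls, and the following hold.
\begin{enumerate}
\item If $\sC_0<0$ and $\Lambda\ge D/|\sC_0|$, then
\[
\CVaR_\alpha(X^{\widehat\varphi})\le c,\qquad q(\widehat\lambda)\le p^\star\le J(\widehat\varphi)\le q(\widehat\lambda)+\eps .
\]
\item Without a Slater condition, the choice $\Lambda=D/\eps$ gives $J(\widehat\varphi)\le p^\star+\eps$ and $\CVaR_\alpha(X^{\widehat\varphi})\le c+\eps$, after $O(\log(1/\eps))$ calls.
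\end{enumerate}
\end{theorem}

\begin{proof}
Let $n=\lceil\log_2(1/\theta)\rceil\le0.208N+1$. The number of calls is at most $3N+3(2n+1)\le4.25N+9$.

Put $\zeta=\theta M+50\delta$ and $\psi=\sum_{\lambda\in\mathcal W}\rho_\lambda V_\lambda$. By Proposition~\ref{prop:three} and the minimax theorem, some convex combination of the functions $V_\lambda$, $\lambda\in\mathcal W$, is at least $\widehat p-\zeta+\delta$ on $E$. Reported values exceed true values by an amount in $[0,\delta]$, so the choice of $\rho$ gives
\[
\psi\ge\widehat p-\zeta\quad\text{on }\mathcal G .
\]
On the other hand, Proposition~\ref{prop:mix} gives $V_\lambda(\widehat\eta)\le\mathcal L(\widehat\varphi,\widehat\eta,\lambda)\le\widehat p$ for all $\lambda\in[0,\Lambda]$. Hence $\psi(\widehat\eta)\le\widehat p$.

Fix $\eta\in E$. If $|\eta-\widehat\eta|\le2^{-n}|E|$, then $\psi(\eta)\ge\psi(\widehat\eta)-\theta\Lambda\kappa_\alpha|E|\ge\widehat p-2\zeta$. Otherwise $\mathcal G$ contains a point $t\eta+(1-t)\widehat\eta$ with $t\in[\frac12,1]$. Convexity then gives $\widehat p-\zeta\le t\psi(\eta)+(1-t)\widehat p$, and again $\psi(\eta)\ge\widehat p-2\zeta$. By concavity in the multiplier, $V_{\widehat\lambda}\ge\psi$. Therefore $q(\widehat\lambda)\ge\widehat p-2\zeta$, and Proposition~\ref{prop:mix} yields \eqref{eq:main}.

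Since $\theta\le e^{-N/7}$, the stated parameters give $2\zeta\le\eps$ and the stated number of calls. Part (i) follows from Proposition~\ref{prop:mix}, \eqref{eq:RU} and $q\le p^\star$. For part (ii), note also that $\Lambda C(\widehat\varphi,\widehat\eta)^+\le\sJ_0-J_{\rm low}=D$ and that $M=O(1/\eps)$.
\end{proof}

The remaining scalar conclusions of \cite[Theorem 4.4]{HPS} now follow without strict convexity.

\begin{corollary}
In case (i), fix $\Lambda$ and let $\eps\to0$. Then $\mathcal Z=\{\lambda\ge0:q(\lambda)=p^\star\}$ is nonempty and $\operatorname{dist}(\widehat\lambda,\mathcal Z)\to0$. If $q(0)<p^\star$, then $-\eps/\lambda^\star\le C(\widehat\varphi,\widehat\eta)\le0$ for every $\lambda^\star\in\mathcal Z$.
\end{corollary}

\begin{proof}
The multipliers are bounded, and their limit points lie in $\mathcal Z$ by upper semicontinuity of $q$. If $q(0)<p^\star$, then $\lambda^\star>0$, and $p^\star=q(\lambda^\star)\le p^\star+\eps+\lambda^\star C(\widehat\varphi,\widehat\eta)$.
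\end{proof}

We turn to the controls. Call $(\varphi^n)\subset\A$ \emph{minimizing} if $\limsup J(\varphi^n)\le p^\star$ and $\limsup\CVaR_\alpha(X^{\varphi^n})\le c$. The outputs in both cases of Theorem~\ref{thm:main} are minimizing as $\eps\to0$, and so are those of \cite[Theorem 4.4]{HPS}. Part (ii) below applies a principle of Visintin \cite{visintin}, and part (iv) is Tikhonov regularization.

\begin{theorem}[Convergence of the controls]\label{thm:controls}
Let Assumptions~\ref{ass:model} and~\ref{ass:ref} hold.
\begin{enumerate}
\item Every weak limit point of a minimizing sequence is optimal. If the optimizer is unique, the sequence converges weakly to it.
\item The optimizer $\varphi^\star$ is unique, and every minimizing sequence converges to it strongly in $L^2_{\mathbb F}$, under either of these conditions:
\begin{itemize}
\item[(a)] for almost every $t$, $f(t,\cdot,\cdot)$ is strictly convex on each segment of its domain along which the action is not constant;
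\item[(b)] $g$ is strictly convex on its domain, and $\sigma\sigma^\top\succeq\underline\nu I$ with $\underline\nu>0$.
\end{itemize}
\item If $J$ is $\kappa$-strongly convex, the output of Theorem~\ref{thm:main}(i) satisfies $\|\widehat\varphi-\varphi^\star\|^2\le2\eps/\kappa$.
\item Let $\sC_0<0$, with $J$ merely convex. Apply Theorem~\ref{thm:main}(i) with running cost $f+\sqrt\eps\,|a|^2$. As $\eps\to0$, the outputs converge strongly to the optimizer of \eqref{eq:P} of least norm.
\end{enumerate}
\end{theorem}

Condition (b) includes the CARA, CRRA and logarithmic costs, none of which is a strongly convex function. Conditions (a) and (b) together cover both cases of \cite[Proposition 3.5]{HPS}.

\begin{proof}
(i) Choose thresholds in $E$ attaining \eqref{eq:RU}, pass to a subsequence along which they converge, and use Proposition~\ref{prop:HPS}(i)--(ii).

(ii) Either condition makes $J$ strictly convex, in case (b) by Proposition~\ref{prop:HPS}(iii). Thus $\varphi^n\rightharpoonup\varphi^\star$ and $J(\varphi^n)\to J(\varphi^\star)$. Both parts of $J$ are weakly lower semicontinuous, so each converges to its value at $\varphi^\star$.

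We use the fundamental theorem on Young measures \cite{balder} in the following form. Suppose $z_n\rightharpoonup z$ in $L^2(Y;\R^j)$, where $Y$ is a finite measure space. Then there are a subsequence and a probability kernel $\nu_y$ with mean $z(y)$ such that
\begin{equation}\label{eq:young}
\liminf_n\int_YF(y,z_n(y))\,dy\ge\int_Y\int F(y,x)\,\nu_y(dx)\,dy
\end{equation}
for every jointly measurable $F$ that is lower semicontinuous in $x$ and bounded below by an integrable function of $y$.

In case (a), take $Y=[0,T]\times\Omega$, $z_n=(W^{\varphi^n},\varphi^n)$ and $F=f$, extended by $+\infty$ for actions outside $A$. Convergence of the running costs, \eqref{eq:young} and Jensen's inequality give $\int f\,d\nu_y=f(z(y))<\infty$ for almost every $y$. For independent $Z,Z'$ with law $\nu_y$, it follows that
\[
f(z(y))\le\E f\bigl(\tfrac{Z+Z'}2\bigr)\le\E\tfrac{f(Z)+f(Z')}2=f(z(y)).
\]
By (a), $Z$ and $Z'$ have the same action component almost surely. The action marginal of $\nu_y$ is therefore the point mass at $\varphi^\star(y)$. Applying \eqref{eq:young} to $F=-\min\{1,|a-\varphi^\star(y)|\}$ shows that $\varphi^n\to\varphi^\star$ in measure. Since $A$ is bounded, the convergence holds in $L^2$.

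In case (b), take $Y=\Omega$ and $z_n=W_T^{\varphi^n}$, and let $F$ be $g$ minus an affine minorant. The same argument gives $W_T^{\varphi^n}\to W_T^{\varphi^\star}$ in probability. The uniform $L^{2p}$ bound gives convergence in $L^2$, and Proposition~\ref{prop:HPS}(iii) transfers it to the controls. In both cases the argument applies to every subsequence, so the whole sequence converges.

(iii) The segment from $\varphi^\star$ to $\widehat\varphi$ is feasible. Hence $p^\star\le p^\star+t\eps-\frac\kappa2t(1-t)\|\widehat\varphi-\varphi^\star\|^2$ for $t\in(0,1)$. Divide by $t$ and let $t\downarrow0$.

(iv) The optimal set is nonempty, closed and convex, so it has a unique element $\varphi^\dagger$ of least norm. The output is feasible and satisfies
\[
J(\widehat\varphi)+\sqrt\eps\,\|\widehat\varphi\|^2\le p^\star+\sqrt\eps\,\|\varphi^\dagger\|^2+\eps .
\]
Hence the outputs are minimizing, and $J(\widehat\varphi)\ge p^\star$ gives $\|\widehat\varphi\|^2\le\|\varphi^\dagger\|^2+\sqrt\eps$. By (i), their only weak limit point is $\varphi^\dagger$. The norm bound then makes the convergence strong.
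\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section a \emph{method} knows all the data except the running cost, which it accesses only through an oracle. It may randomize, query any $(\lambda,\eta)\in[0,\infty)\times\R$, inspect the returned strategies in full, and output any $\varphi\in\A$. It \emph{succeeds} if $J(\varphi)\le p^\star+\eps$ and $\CVaR_\alpha(X^\varphi)\le c+\eps$.

\begin{theorem}[Optimality of the wedge search]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item There is an absolute constant $\eps_0>0$ with the following property. For $\eps\in(0,\eps_0]$, $\alpha\in(0,1)$ and $\sigma\in(0,1]$, there is a finite family of one-stock Black--Scholes problems with volatility $\sigma$, each with a $\sigma^2\eps^{3/2}$-oracle, such that every method succeeding with probability at least $3/4$ on each problem needs at least $\frac1{64}\log(1/\eps)$ calls in the worst case. The problems satisfy Assumption~\ref{ass:model} and have strongly convex $J$. Theorem~\ref{thm:main}(i) applies to them with $\Lambda=6$ and with $M$ bounded in terms of $\alpha$ alone.
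\item If $\delta>\eps$, there are two problems with $\delta$-oracles such that every method, whatever its number of calls, succeeds with probability at most $1/2$ on one of them.
\end{enumerate}
\end{theorem}

Taking $\sigma=1$ already covers the accuracy $\eps/200$. Taking $\sigma$ small covers every $\delta>0$. The proof places a nested-interval construction, of the kind used in \cite{NY}, inside the portfolio model.

\begin{proof}
(i) Put $\tau=\eps^{3/4}/4$ and $n=\lfloor\frac1{16}\log(1/\eps)\rfloor$. Since $\log30<4$, all sufficiently small $\eps$ satisfy
\begin{equation}\label{eq:small}
\tau\le10^{-n-1},\qquad \tau\,30^{-n}>14\eps+12\tau^2 .
\end{equation}

\emph{The market.} Take $T=2$, $r=0$, $\mu=1$, $A=[0,\tau]$, $\ell(w)=-w$, $g=0$ and $\beta=\beta^\perp=0$, with the Brownian filtration. Let $U$ be a function of $B_2^\perp-B_1^\perp$ with survival function $\bar F(x)=1/(1+e^x)$, and let $b_t=-(w_0+U)\mathbf 1_{\{t=2\}}$. For $t\le1$ set
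\[
f(t,w,a)=\pi(t)a+\sigma^2a^2,
\]
where $\pi:[0,1]\to[\frac32,\frac52]$ is a step function defined below. For $t>1$ set $f=0$ at $a=0$ and $f=+\infty$ elsewhere. A strategy of finite cost has loss $U-Y^\varphi$, where $Y^\varphi=\int_0^1\varphi_t(dt+\sigma\,dB_t)$ is independent of $U$.

Let $H(x)=\E(U-x)^+$ and $y=\E Y^\varphi$. Then $H'=-\bar F$ and $0\le H''(x+x')\le\bar F(x+x')\le\bar F(x)e^{|x'|}$. Jensen's inequality and Taylor's formula give
\begin{equation}\label{eq:gauss}
0\le\E H(\eta+Y^\varphi)-H(\eta+y)\le\sigma^2\tau^2\bar F(\eta+y),
\end{equation}
where the upper bound is asserted for deterministic $\varphi$ only. Indeed, $Z=Y^\varphi-y$ is then a centered Gaussian variable with standard deviation at most $\sigma\tau\le\frac1{10}$, so $\frac12\E[Z^2e^{|Z|}]\le\sigma^2\tau^2$. Now apply \eqref{eq:RU}, choosing $\bar F(\eta+y)=1-\alpha$ for the upper bound. With the same proviso,
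\begin{equation}\label{eq:cv}
0\le\CVaR_\alpha(X^\varphi)-\CVaR_\alpha(U)+y\le\tau^2 .
\end{equation}
Set $c=\CVaR_\alpha(U)-\tau/2+\tau^2$. Assumption~\ref{ass:ref} holds with $\varphi_0=\tau\mathbf 1_{[0,1]}$, $\sJ_0=3\tau$ and $\sC_0=-\tau/2$. We may take $J_{\rm low}=0$, $\Lambda=6$ and an absolute constant $M_X$. None of these data depends on $\pi$.

\emph{The hidden cost.} Let $\omega\in\{-1,1\}^{n+1}$, $\mathcal T_0=[0,1]$ and $\bar\pi_0=2$. For $j=1,\dots,n$, let $\mathcal T_j$ be the middle third of $\mathcal T_{j-1}$, and let $\bar\pi_j=\bar\pi_{j-1}+2\omega_j10^{-j}$. On the left and right thirds of $\mathcal T_{j-1}$, let $\pi$ equal
\[
\bar\pi_{j-1}-(4+\omega_j)10^{-j}\qquad\text{and}\qquad\bar\pi_{j-1}+(4-\omega_j)10^{-j},
\]
respectively. On the left and right halves of $\mathcal T_n$, let $\pi=\bar\pi_n\mp\frac12\omega_{n+1}10^{-n}$.

Backward induction on $j$ shows that $\pi$ has mean $\bar\pi_j$ on $\mathcal T_j$ and that $|\pi-\bar\pi_j|\le\frac1210^{-j}$ there. Outside $\mathcal T_j$, $\pi$ depends only on $\omega_1,\dots,\omega_j$. We have $\pi<\bar\pi_n$ on every left third and $\pi>\bar\pi_n$ on every right third, so $|\{\pi<\bar\pi_n\}|=\frac12$. Finally, put $I_j=[\bar\pi_j-10^{-j},\bar\pi_j+10^{-j}]$. The two values of $\omega_j$ give disjoint intervals $I_j\subset I_{j-1}$.

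\emph{The oracle.} For a query $(\lambda,\eta)$, write $\lambda'=\lambda/(1-\alpha)$ and $\xi=\lambda'\bar F(\eta)$. Let $a:[0,1]\to[0,\tau]$ be the deterministic minimizer of
\[
\mathcal L^0(a)=\int_0^1\pi a\,dt+\lambda'H\Bigl(\eta+\int_0^1a\,dt\Bigr)
\]
that is constant on each level set of $\pi$. It exists because $\pi$ takes finitely many values. By convexity, it is characterized by
\begin{equation}\label{eq:foc}
a=\tau\text{ on }\{\pi<\xi_a\},\qquad a=0\text{ on }\{\pi>\xi_a\},\qquad a\text{ constant on }\{\pi=\xi_a\},
\end{equation}
where $\xi_a=\lambda'\bar F(\eta+\int a)\in[\xi e^{-\tau},\xi]$. It is unique: if $\lambda>0$, strict convexity of $H$ determines $\int a$, and if $\lambda=0$, then $a=0$. The oracle returns $a$, extended by zero, with the exact values $J(a)$ and $C(a,\eta)$.

We check that its error is at most $11\sigma^2\tau^2\le\sigma^2\eps^{3/2}$. Let $\varphi$ have finite cost. If $\xi\le10$, then \eqref{eq:gauss} gives
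\[
\mathcal L(a,\eta,\lambda)-\mathcal L(\varphi,\eta,\lambda)\le\mathcal L^0(a)+(1+\xi)\sigma^2\tau^2-\mathcal L^0(\E\varphi)\le11\sigma^2\tau^2 .
\]
If $\xi>10$, then $a\equiv\tau$ on $[0,1]$. Put $u=\tau-\varphi\in[0,\tau]$ and $\Xi(x)=\lambda'\bar F(\eta+\tau+\tau\sigma x)$, so that $\Xi'\ge-\tau\sigma\Xi$. Gaussian integration by parts gives $\E[\Xi(B_1)\int_0^1u\,dB]=\E[\Xi'(B_1)\int_0^1u\,dt]$. Convexity of $H$ and the bound $\partial_af\le3$ therefore yield
\[
\mathcal L(\varphi,\eta,\lambda)-\mathcal L(a,\eta,\lambda)\ge\E\Bigl[\bigl((1-\tau)\Xi(B_1)-3\bigr)\int_0^1u\,dt\Bigr].
\]
On the event $\{\tau\sigma|B_1|\le\frac12\}$ we have $(1-\tau)\Xi(B_1)\ge9e^{-0.6}>3$. Its complement has probability at most $4\sigma^2\tau^2$. The right side is thus at least $-12\sigma^2\tau^3$, which suffices.

\emph{Information per call.} Suppose $\xi\notin I_j$ for some $j\le n$. Then $[\xi e^{-\tau},\xi]$ lies strictly below or strictly above all values of $\pi$ on $\mathcal T_j$. In the second case this uses $\bar\pi_j+10^{-j}\le3$ and $3\tau<\frac1210^{-j}$. Hence $a$ is constant on $\mathcal T_j$, and the same $a$ satisfies \eqref{eq:foc} for all values of $\omega_{j+1},\dots,\omega_{n+1}$. Since $\pi$ has mean $\bar\pi_j$ on $\mathcal T_j$, the whole answer depends only on $\omega_1,\dots,\omega_j$.

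Draw $\omega$ uniformly and fix the random seed of the method. With each answer, also reveal $\omega_1,\dots,\omega_j$, where $j\ge0$ is the least index with $\xi\notin I_j$, and $j=n+1$ if there is none. Given the history, the unrevealed signs are independent and uniform. If $R$ signs are known, a call reveals more than $i$ new signs only if $R+i\le n$ and $\xi\in I_{R+i}$. By disjointness, this has conditional probability at most $2^{-i}$. Each call therefore reveals at most two signs in expectation. After $Q$ calls, the last sign is known with probability at most $2Q/(n+1)$.

\emph{The last sign is needed.} By \eqref{eq:cv}, the strategy $a^\omega=\tau\mathbf 1_{\{\pi<\bar\pi_n\}}$ is feasible. Let $\varphi$ be a successful output, and put $\bar a_t=\E\varphi_t$. Then \eqref{eq:cv} gives $\int(\bar a-a^\omega)\ge-\tau^2-\eps$. The product $(\pi-\bar\pi_n)(\bar a-a^\omega)$ is nonnegative, so
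\[
\eps\ge J(\varphi)-J(a^\omega)\ge\int_0^1\pi(\bar a-a^\omega)\,dt-\frac{\tau^2}2
\ge\frac{10^{-n}}2\int_{\mathcal T_n}|\bar a-a^\omega|\,dt-\frac52(\tau^2+\eps)-\frac{\tau^2}2 .
\]
Changing $\omega_{n+1}$ changes $a^\omega$ by $\tau3^{-n}$ in $L^1(\mathcal T_n)$. An output that succeeds for both values would give $\tau30^{-n}\le14\eps+12\tau^2$, contrary to \eqref{eq:small}. The success probability is therefore at most $\frac12+Q/(n+1)$. For this to reach $3/4$, we need $Q\ge(n+1)/4\ge\frac1{64}\log(1/\eps)$.

(ii) Take $T=1$, $A=[-1,1]$, $g=\ell=0$, $c=1$ and $f=\pm\delta a$. The answer $\varphi=0$, with exact values, satisfies \eqref{eq:oracle} in both problems. The two objective gaps of any strategy sum to $2\delta>2\eps$, so no output succeeds in both.
\end{proof}

\section{Price Impact and Several Risk Limits}\label{sec:ext}

\subsection{Square-Root Price Impact}

In the model of \cite[Section 6.2]{HPS}, the control is the dollar trading rate $u$, with values in a compact interval $A$. Assume $0\in A\subset[-\bar u,\bar u]$. For constants $\mu,\sigma,\gamma,\iota>0$, the position solves $d\varphi_t=u_t\,dt+\varphi_t(\mu\,dt+\sigma\,dB_t)$ from zero, and
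\begin{align*}
X^u=-W_T&=-w_0-\int_0^T\varphi_t(\mu\,dt+\sigma\,dB_t)+\iota\int_0^T|u_t|^{3/2}dt,\\
J(u)&=\E\int_0^T\Bigl(\frac\gamma2\sigma^2\varphi_t^2+\iota|u_t|^{3/2}-\mu\varphi_t\Bigr)dt .
\end{align*}
Wealth is not affine in $u$. However, convexity of the loss is enough for the threshold reduction, as observed in \cite[Example 3]{MY}.

\begin{corollary}
If $c>-w_0$, this problem has a unique optimizer $u^\star$. After $O(\log(1/\eps))$ calls to an $\eps/200$-oracle, the wedge search returns a feasible $\widehat u$ with $J(\widehat u)\le p^\star+\eps$ and $\|\widehat u-u^\star\|^2\le8\sqrt{\bar u}\,\eps/(3\iota)$.
\end{corollary}

\begin{proof}
The map $u\mapsto\varphi$ is linear and bounded on $L^2_{\mathbb F}$. Hence $X^u$ is convex in $u$ and bounded in $L^2$. The functional $J$ is at least $-T\mu^2/(2\gamma\sigma^2)$. It is strongly convex with modulus $\frac34\iota\bar u^{-1/2}$, because $\iota|u|^{3/2}$ has this modulus on $A$. Thus Assumption~\ref{ass:S} holds, and $u=0$ is a Slater point. Both $J$ and $C$ are convex and strongly continuous, so an optimizer exists by weak compactness, and it is unique. Apply Theorem~\ref{thm:main}(i) and the argument for Theorem~\ref{thm:controls}(iii).
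\end{proof}

\subsection{Several CVaR Limits}

Consider $K$ constraints $\CVaR_{\alpha_i}(X_i^\varphi)\le c_i$, each satisfying Assumption~\ref{ass:S}. The choice $X_i^\varphi=\ell(W_{t_i}^\varphi)$ imposes limits at intermediate dates. Now $\lambda,\eta,C,\sC$ are vectors in $\R^K$. We read Assumption~\ref{ass:ref} and \eqref{eq:oracle} componentwise, with $\lambda\sC$ an inner product. Put
\[
M_0=D+\Lambda\max_i(M_X+|c_i|),\qquad M=M_0+\Lambda\max_i\kappa_{\alpha_i}|E_i| .
\]
We replace the wedge by a version of the pyramid construction of Nemirovski and Yudin \cite{NY}, which was adapted to noisy values in \cite{AFHKR}.

\begin{proposition}[A cut from approximate values]\label{prop:pyramid}
Let $n\ge2$, and let $G:\R^n\to\R$ be convex, with estimates $\widetilde G\in[G,G+\delta]$ available. From $O(n^4\log n)$ estimates one can find a unit vector $e$ such that
\[
G(x)\ge G(0)-193\,n^{9/2}\delta\qquad\text{whenever }|x|\le1\text{ and }e\cdot x\ge\tfrac1{2n}.
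\]
\end{proposition}

\begin{proof}
Let $\varrho=1/(4n)$ and $h=\varrho/\sqrt n$. Among the $2n$ points at distance $\varrho$ on the coordinate axes, let $y_0$ have the largest estimate. Their convex hull contains the ball $\{|x|\le h\}$, so $G\le G(y_0)+\delta$ on this ball.

Start from $y=y_0$. Choose an orthonormal basis $(e_i)$ of $y^\perp$, and estimate $G$ at the points $y'=(1-h^2)y\pm h|y|e_i$. If some $\widetilde G(y')>\widetilde G(y)+2\delta$, move to $y'$ and repeat. Each move raises $G$ by more than $\delta$, so $|y|>h$ throughout. Each move also multiplies $|y|^2$ by $1-h^2+h^4\le1-h^2/2$. There are therefore at most $2h^{-2}\log n=32n^3\log n$ moves.

At the final $y$, we have $G\le G(y)+3\delta$ on the convex hull of the points $y'$. Take $e=y/|y|$. For $x$ as in the statement, write $x-y=te+v$ with $v\perp e$. Then $\varrho\le t\le1$ and $|v|\le1$. Put $s=t/(h^2|y|)\le h^{-3}$. The point $x'=y-(x-y)/s=(1-h^2)y-v/s$ lies in that convex hull, since $\sum_i|v\cdot e_i|/s\le\sqrt n\,h^2|y|/\varrho=h|y|$. By convexity,
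\[
G(x)\ge G(y)+s\bigl(G(y)-G(x')\bigr)\ge G(0)-\delta-3h^{-3}\delta,
\]
and $3h^{-3}=192n^{9/2}$.
\end{proof}

\begin{theorem}\label{thm:multi}
Let $0<\eps\le D$ and $\delta\le\eps/(400(2K)^{9/2})$. With $O(K^6\log(2K)\log(4KM/\eps))$ calls to a $\delta$-oracle, a deterministic method finds $\widehat\varphi\in\A$ such that
\[
J(\widehat\varphi)+\Lambda\max_i\bigl(\CVaR_{\alpha_i}(X_i^{\widehat\varphi})-c_i\bigr)^+\le p^\star+\eps .
\]
If every component of $\sC_0$ is at most $-D/\Lambda$, then $\widehat\varphi$ satisfies all $K$ limits exactly.
\end{theorem}

\begin{proof}
Let $n=2K$, $\theta=\eps/(2M)$, $\Delta=\{\lambda\ge0:\sum_i\lambda_i\le\Lambda\}$ and $P=\Delta\times\prod_iE_i$. We run the shallow-cut ellipsoid method \cite{NY}. The smallest ellipsoid around the box $[0,\Lambda]^K\times\prod_iE_i$ has volume at most $n^KK!\,|P|\le n^n|P|$, and we start from it. At each step, use coordinates in which the current ellipsoid is the unit ball.

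If the center is outside $P$, choose a unit vector $e$ with $P\subset\{e\cdot x\le0\}$. If the center $(\lambda_k,\eta_k)$ is in $P$, query it and store the answer $(\varphi_k,\sJ_k,\sC_k)$. Then obtain $e$ from Proposition~\ref{prop:pyramid}, applied to
\[
G_k(\lambda,\eta)=V_{\lambda_k}(\eta)-\sJ_k-\lambda\cdot\sC_k .
\]
This function is convex, is at least $-\delta$ at the center, and costs one call per estimate.

In both cases, put $t=1/(2n)$ and pass to the ellipsoid
\[
\{x:\ |x|^2-1+t(e\cdot x+1)(e\cdot x-t)\le0\}\ \supset\ \{|x|\le1,\ e\cdot x\le t\}.
\]
Completing the square bounds the volume ratio by $(1+\frac54t^2)^{n/2}(1+t)^{-1/2}\le\exp(-\frac1{16n})$. After $\lfloor16n^2\log(n/\theta)\rfloor+1$ steps, the volume is below $\theta^n|P|$.

Solve \eqref{eq:master} with the penalty $\Lambda\max_i(\sum_ku_k\sC_{k,i})^+$. Then \eqref{eq:qhat} holds with $\Delta$ in place of $[0,\Lambda]$; let $\lambda^\circ$ be a maximizer. The proof of Proposition~\ref{prop:mix} applies with $\sC_u$ and $\sC_0$ replaced by their largest components, the rate there becoming an upper bound. It remains to show that $\widehat p\le p^\star+\eps$.

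Let $(\varphi,\eta)\in\A\times\prod_iE_i$ satisfy $C(\varphi,\eta)\le0$. The set $(1-\theta)(\lambda^\circ,\eta)+\theta P\subset P$ has volume $\theta^n|P|$. One of its points $(\lambda',\eta')$ was therefore discarded, necessarily at a step $k$ whose center lay in $P$. Thus $G_k(\lambda',\eta')\ge-194n^{9/2}\delta\ge-\eps/2$. Concavity of $\widehat q$ and the Lipschitz bound give
\[
\widehat p-\theta M_0\le\widehat q(\lambda')\le\sJ_k+\lambda'\cdot\sC_k\le V_{\lambda_k}(\eta')+\frac\eps2\le J(\varphi)+\theta(M-M_0)+\frac\eps2 .
\]
Taking the infimum over feasible pairs completes the proof.
\end{proof}

\section{Conclusion}

Given a Slater point, a hard CVaR limit in a convex portfolio problem costs $\Theta(\log(1/\eps))$ approximate unconstrained solves in the worst case. The solves need only be accurate to a fixed fraction of $\eps$, and the resulting strategy respects the limit exactly. The upper bound relies on convexity of the cost and the loss, which is why it extends to nonlinear execution costs.

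Three questions remain open here. The lower bound covers every positive solver tolerance but not $\delta=0$. We do not know whether strict convexity of the functional $J$ alone, without a pointwise condition or regularization, forces strong convergence. Finally, we make no claim that the dependence on $K$ in Theorem~\ref{thm:multi} is optimal.

\begin{thebibliography}{99}\small
\bibitem{AFHKR} A. Agarwal, D. P. Foster, D. Hsu, S. M. Kakade, and A. Rakhlin. Stochastic convex optimization with bandit feedback. \emph{SIAM J. Optim.}, 23:213--240, 2013.
\bibitem{balder} E. J. Balder. New fundamentals of Young measure convergence. In \emph{Calculus of Variations and Optimal Control}. Chapman \& Hall/CRC, 2000.
\bibitem{BF} T. Bonnesen and W. Fenchel. \emph{Theorie der konvexen K\"orper}. Springer, 1934.
\bibitem{DW} G. B. Dantzig and P. Wolfe. Decomposition principle for linear programs. \emph{Oper. Res.}, 8:101--111, 1960.
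\bibitem{FG} I. Fomin and A. V. Gasnikov. Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441, 2026.
\bibitem{GGD} E. Gladin, A. Gasnikov, and P. Dvurechensky. Accuracy certificates for convex minimization with inexact oracle. arXiv:2310.00523, 2023.
\bibitem{grunbaum} B. Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.}, 10:1257--1261, 1960.
\bibitem{HPS} A. Hu, S. M. Pesenti, and X. Shi. Dynamic portfolio optimization under CVaR constraints. arXiv:2608.20179, 2026.
\bibitem{JLSW} H. Jiang, Y. T. Lee, Z. Song, and S. C.-w. Wong. An improved cutting plane method for convex optimization, convex-concave games and its applications. arXiv:2004.04250, 2020.
\bibitem{levin} A. Yu. Levin. On an algorithm for the minimization of convex functions. \emph{Soviet Math. Dokl.}, 6:286--290, 1965.
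\bibitem{merton} R. C. Merton. Lifetime portfolio selection under uncertainty: the continuous-time case. \emph{Rev. Econ. Stat.}, 51:247--257, 1969.
\bibitem{MY} C. W. Miller and I. Yang. Optimal control of conditional value-at-risk in continuous time. \emph{SIAM J. Control Optim.}, 55:856--884, 2017. Numbering as in arXiv:1512.05015.
\bibitem{NOR} A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Math. Oper. Res.}, 35:52--78, 2010.
\bibitem{NY} A. S. Nemirovski and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{newman} D. J. Newman. Location of the maximum on unimodal surfaces. \emph{J. ACM}, 12:395--398, 1965.
\bibitem{RU} R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. \emph{J. Banking Finance}, 26:1443--1471, 2002.
\bibitem{visintin} A. Visintin. Strong convergence results related to strict convexity. \emph{Comm. Partial Differential Equations}, 9:439--466, 1984.
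\end{thebibliography}
\end{document}
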